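\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\pA}{\mathsf A}
\newcommand{\pB}{\mathsf B}
\newcommand{\pC}{\mathsf C}
\newcommand{\word}{\mathsf w}

\title{Critical Exponents in Regulation to Invariant Sets\\ of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive control leaves a mismatch $\eps(t)$ in the target dynamics, $\dot x=f_0(x)+\eps(t)$, and the usual guarantee is $\eps\in L_2$. We ask for which $p$ every mismatch in $L_p$, acting on all coordinates, preserves convergence to a given compact invariant set. For dissipative polynomial fields of unrestricted dimension and degree, the possible sets of such $p$ are exactly $\emptyset$, $[1,\infty)$ and all intervals $[1,p_*]$ and $[1,p_*)$. A finite critical exponent $p_*$ requires dimension at least $p_*$, and dimension $6\lfloor p_*\rfloor+13$ suffices. A consequence is a polynomial vector field on the sphere $S^{25}$ whose chain recurrent set differs from the Aubry set of its Ma\~n\'e Lagrangian.
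\end{abstract}

\section{Introduction}

An adaptive controller cancels the uncertainty of a plant only up to a mismatch, which is small in an integral sense. When the target is asymptotically stable, the kind of smallness matters little. Tyukin, Efimov and van Leeuwen \cite{TEL}, following work on equilibria in \cite{POM}, proposed to regulate to invariant sets that need not be stable and for which no strict Lyapunov function is available. Their algorithm makes the mismatch square integrable, and their Assumption~7 concerns the response of the target dynamics to an arbitrary additive $L_2$ input.

The exponent $2$ comes from the quadratic loss of the adaptation law, and other losses give other exponents. Can the target dynamics tell the difference? For instance, can a polynomial system converge under every $L_2$ mismatch and fail under some $L_p$ mismatch for each $p>2$?

Three cases have been studied in dynamics. Mismatches that tend to zero correspond to chain recurrence \cite{BH}. The case $p=1$ corresponds to Easton's strong chain recurrence \cite{Ea}. These two notions already differ for smooth flows on the circle \cite{ABC}; see \cite{BSW} for a recent account. The case $p=2$ corresponds to the Aubry set of the Ma\~n\'e Lagrangian $\frac12\|\dot x-f_0(x)\|^2$, and Fathi asked whether this set is always the chain recurrent set.

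The closest work to ours is that of Fathi, Figalli and Rifford \cite{FFR}. For sufficiently smooth fields they answer Fathi's question affirmatively in dimension at most three, and also when the Aubry set consists of equilibria and periodic orbits. Related positive results are in \cite{So,CW}. The classical obstructions are of Whitney's type \cite{Wh,Ma} and depend on limited differentiability. Moreover, crossing a smooth arc of equilibria in time $T$ costs only $\int\|\eps\|^p=O(T^{1-p})$. One might therefore expect polynomial systems to be unable to distinguish between exponents greater than one.

We show that they can distinguish between any two. Every real number $p_*>1$ is the exact critical exponent of a dissipative polynomial system, and one can prescribe whether $p_*$ itself is tolerated. Together with an elementary converse, this determines all possible sets of tolerated exponents. It also determines, up to a constant factor, the dimension that a given $p_*$ requires.

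Section 2 states the problem. Section 3 gives the results, which are proved in three steps. Subsection~\ref{s:machine} designs a discrete machine with the required exponent, Subsection~\ref{s:embed} embeds it in a rational vector field, and Subsection~\ref{s:proof} completes the proofs. Section 4 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm. For a vector $X\in\Cx^l$, $|X|_\infty$ is the largest absolute value of the real and imaginary parts of its entries. Exponents $p$ are finite, $L_p$ refers to $[0,\infty)$, and $\ell_p$ is the corresponding sequence space. We put $s_+=\max\{s,0\}$. The letter $C$ denotes positive constants that may change from line to line.

\section{Problem formulation}

We consider the closed loop
\begin{equation}\label{sys}
\dot x=f_0(x)+\eps(t),\qquad x(t),\ \eps(t)\in\R^n,
\end{equation}
and a target set $\Omega^*\subset\R^n$.

\begin{assume}\label{a:diss}
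The field $f_0$ is $C^1$ and dissipative: $x^Tf_0(x)\le C_0-\|x\|^2$ for some $C_0\ge0$ and all $x$.
\end{assume}

\begin{assume}\label{a:inv}
The set $\Omega^*$ is nonempty, compact and invariant under the flow $F_t$ of $f_0$.
\end{assume}

Assumption~\ref{a:diss} gives $\frac{d}{dt}\|x\|\le C_0-\|x\|+\|\eps\|$ for $\|x\|\ge1$. Hence \eqref{sys} has finite $L_p\to L_\infty$ gain for every $p$. Call $\eps$ \emph{fading} if $\int_t^{t+1}\|\eps\|\to0$. Every $L_p$ mismatch is fading, and all solutions with fading mismatch eventually remain in one fixed ball.

\begin{defn}
The \emph{tolerance set} $\mathcal P(f_0,\Omega^*)$ consists of the $p\in[1,\infty)$ such that $\operatorname{dist}(x(t),\Omega^*)\to0$ for every $\eps\in L_p$ and every solution of \eqref{sys}.
\end{defn}

\begin{defn}
A set $I\subset[1,\infty)$ is an \emph{initial interval} if $p\in I$ implies $[1,p]\subset I$. It is \emph{proper} if it is nonempty and bounded, and then we write $p_*=\sup I$.
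\end{defn}

Three standard consequences of Gronwall's inequality will be used. They also hold for a field defined on an open set, as long as the trajectories concerned stay in a compact part of it.

\begin{itemize}
\item[(F1)] For a bounded solution with fading mismatch, $\|x(j+t)-F_t(x(j))\|\le C\int_j^{j+1}\|\eps\|$ for $0\le t\le1$.
\item[(F2)] The $\omega$-limit set of such a solution is invariant under $F_t$, in both directions of time.
\item[(F3)] Let $x_j$ be a bounded sequence whose \emph{defects} $\delta_j=x_{j+1}-F_1(x_j)$ tend to zero. Fix a smooth $\beta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For large $j$, the curve
\[
x(j+t)=(1-\beta(t))F_t(x_j)+\beta(t)F_{t-1}(x_{j+1})
\]
solves \eqref{sys} with $\|\eps\|\le C\|\delta_j\|$ on $[j,j+1]$. This mismatch is smooth if $f_0$ is.
\end{itemize}

Our question is which subsets of $[1,\infty)$ are tolerance sets, and which of them occur for polynomial $f_0$.

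\section{Main Results}

The construction stores a real number as a sequence of digits, written on the disks of an infinite Tower of Hanoi. Disk $k$ never lies deeper than $k$ in its pile, and it returns to the top within $O(2^k)$ moves. Thus each digit is inspected regularly, while the leading digits are never buried where a tiny disturbance could change them. We tune the scales so that the $p_*$-th power cost of forging a digit is proportional to its value.

Such a machine needs exact digital operations, which would not survive polynomial approximation. We obtain them as the monodromy of a linear differential equation with rational coefficients. Monodromy depends only on the homotopy class of a loop, so everything else can be approximated.

\begin{thm}\label{t:nec}
Let Assumptions \ref{a:diss} and \ref{a:inv} hold. Then:

1) $\mathcal P(f_0,\Omega^*)$ is an initial interval;

2) if it contains some $p>n$, then all solutions with fading mismatch converge to $\Omega^*$, and so $\mathcal P(f_0,\Omega^*)=[1,\infty)$.
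\end{thm}

\begin{thm}\label{t:main}
For every proper initial interval $I$ there are $n\le6\lfloor p_*\rfloor+13$, a real polynomial vector field $f_0$ on $\R^n$ and a set $\Omega^*$, satisfying Assumptions \ref{a:diss} and \ref{a:inv}, such that:

1) if $\eps\in L_p$ for some $p\in I$, every solution of \eqref{sys} converges to $\Omega^*$;

2) there is a smooth $\eps$, tending to zero and belonging to $L_p$ for all $p\in[1,\infty)\setminus I$, for which some solution does not converge to $\Omega^*$.
\end{thm}

With $\Omega^*=\{0\}\subset\R$, the fields $x-x^3$ and $-x$ have tolerance sets $\emptyset$ and $[1,\infty)$. Hence \emph{the tolerance sets of dissipative polynomial systems are exactly the initial intervals}.

For $p>1$, a constant parameter $\theta\in\R^d$ and a time-dependent regressor $\phi(t)\in\R^{n\times d}$, consider \eqref{sys} with
\begin{equation}\label{law}
\eps=\phi(t)(\theta-\hat\theta),\qquad \dot{\hat\theta}=\|\eps\|^{p-2}\phi(t)^T\eps .
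\end{equation}
For $p=2$ this is the basic form of the virtual adaptation algorithm of \cite{TEL}.

\begin{cor}\label{c:adapt}
Take $f_0$ and $\Omega^*$ from Theorem~\ref{t:main}, and let $p>1$. The law \eqref{law} gives $x(t)\to\Omega^*$ for every $d$, every bounded continuous $\phi(t)$ and all initial conditions if and only if $p\in I$.
\end{cor}

For $I=[1,2]$, the quadratic law always succeeds and every higher power can fail. For $I=[1,2)$, the quadratic law can fail and every power $1<p<2$ succeeds.

For a field $f$ on a compact Riemannian manifold, the projected Aubry set of $\frac12\|\dot x-f(x)\|^2$ consists of the points lying on loops of arbitrarily long duration and arbitrarily small action. Fathi's question \cite[Section 1]{FFR} has a negative answer even for polynomial fields.

\begin{cor}\label{c:fathi}
There is a polynomial vector field tangent to the round sphere $S^{25}$ with a chain recurrent point outside this Aubry set.
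\end{cor}

\subsection{Design of the Virtual Machine}\label{s:machine}

\begin{defn}\label{d:machine}
An \emph{affine machine} on $\Cx^l$ is a finite set of \emph{rules} $\alpha$, some of which are called \emph{payouts}. Each rule has a compact domain $D_\alpha\subset\Cx^l$ and an affine map $T_\alpha$ of $\Cx^l$ whose linear part $\Lambda_\alpha$ is positive diagonal. A \emph{pseudo-orbit} is a sequence $(\alpha_t,X_t)_{t\ge0}$ with $X_t\in D_{\alpha_t}$. Its \emph{errors} are $e_t=X_{t+1}-T_{\alpha_t}X_t$. The machine \emph{realizes} $I$ if:

(a) every pseudo-orbit with $e\in\ell_p$ for some $p\in I$ has finitely many payouts;

(b) some pseudo-orbit has infinitely many payouts, has $e\in\ell_p$ for all $p\in[1,\infty)\setminus I$, and satisfies $X_t\in D^0_{\alpha_t}$ for fixed compact sets $D^0_\alpha\subset\operatorname{int}D_\alpha$.
\end{defn}

The interval $I=\{1\}$ is realized on $\Cx$ by the identity and the payout $X\mapsto X-1$, both with domain $|X|_\infty\le2$. Indeed, the number of payouts is at most $4+\sum|e_t|_\infty$. For (b), take $X_0=0$ and $e_t=1/(t+2)$, and pay whenever $X_t\ge1$; then $X_t\in[0,3/2]$.

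In the rest of this subsection $p_*>1$. Put $\kappa=0$ if $p_*\in I$ and $\kappa=1$ otherwise. For small $\lambda>0$ define
\begin{equation}\label{par}
m=\lfloor p_*\rfloor+1,\quad q=\frac{p_*}{p_*-1},\quad \nu=\lambda^{-q},\quad
\rho=\frac{\nu+\sqrt{\nu^2+8}}2,\quad N=\rho^{\,p_*-1}.
\end{equation}
The number $N$ depends continuously on $\lambda$, and $N\sim\lambda^{-p_*}$ as $\lambda\to0$. Since $m>p_*$, we can fix $\lambda<1/8$ so that $N$ is an integer, $N\ge6$, and
\begin{equation}\label{pack}
4(N+1)^2\le\bigl(\tfrac1{2\lambda}-3\bigr)^{2m}.
\end{equation}
We shall use
\begin{equation}\label{id}
\rho^2=\nu\rho+2,\qquad 2\le\nu<\rho\le\nu+1,\qquad N^q=N\rho,\qquad N\lambda>1 .
\end{equation}

\paragraph{Configurations.}
There are three \emph{pegs}, numbered modulo $3$. A \emph{letter} consists of a \emph{purse} $(u,u')\in\{0,\dots,N\}^2$, which counts coins of two kinds, a binary \emph{flag}, and a sign. A letter lying on peg $i$ \emph{points to} peg $i\pm1$, according to its sign. A \emph{configuration} consists of an infinite stack of letters on each peg and a \emph{control state}. The control state is a \emph{phase} in $\{0,1\}$ together with a \emph{home peg}.

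Every configuration is scanned as follows. Begin on the home peg. Go down from the highest unscanned letter to the first flagged one, inclusive; these letters form a \emph{block}. Pass to the peg to which the first letter of the block points, and repeat. If no flagged letter is met, the block is infinite and is the last one.

The letters scanned are called \emph{disks} $0,1,2,\dots$, in order, and this number is their \emph{rank}. All other letters have rank $\infty$. Three properties follow directly.
\begin{itemize}
\item The location of disk $k$ depends only on the home peg and the letters of disks $0,\dots,k-1$.
\item The letters above disk $k$ are the smaller disks on its peg. Their number is its \emph{depth} $d_k\le k$.
\item Blocks are the maximal sequences of consecutive disks lying on one peg.
\end{itemize}
If disk $k$ has purse $(u_k,u'_k)$, the \emph{value} of the configuration is
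\[
h=\sum_{k\ge0}N^{-k}(u_k+\kappa k\,u_k').
\]
Put $\mu_k=(1+\kappa k)N^{-k}$. The $k$-th term of $h$ is at most $N\mu_k$. Since $\mu_{k+1}\le\mu_k/3$,
\begin{equation}\label{tail}
\sum_{k>j}\mu_k\le\mu_j/2 .
\end{equation}

\paragraph{Rules.}
The top letter $\sigma$ of a peg $\pA$ can be moved to another peg $\pB$ in two ways. The third peg is called \emph{idle}.
\begin{itemize}
\item \emph{Split}, allowed if $\sigma$ is unflagged. Let $\sigma'$ be the letter under $\sigma$. Make $\sigma'$ point to the peg to which $\sigma$ pointed. Put $\sigma$ on $\pB$, flagged and pointing to $\pA$.
\item \emph{Merge}, allowed if $\sigma$ is flagged and points to $\pB$. Let $\sigma'$ be the top letter of $\pB$. Put $\sigma$ on $\pB$, unflagged and pointing to the same peg as $\sigma'$.
\end{itemize}
A rule performs one split or merge and changes the phase. In phase $0$, $\pA$ is the home peg, and $\pB$ becomes the home peg. In phase $1$ the home peg is idle and stays the home peg. Its top letter must point to $\pA$, and is then made to point to $\pB$.

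A rule may also perform one of the following operations, provided that all purse entries stay in $\{0,\dots,N\}$:
\begin{itemize}
\item an \emph{exchange}: $\sigma'$ loses $(N,0)$ and $\sigma$ gains $(1,0)$, or $\sigma'$ loses $(0,N)$ and $\sigma$ gains $(\kappa,1)$;
\item in phase $0$, a \emph{payout}, in which $\sigma$ loses $(1,0)$, or a \emph{discard}, in which $\sigma$ loses $(0,1)$.
\end{itemize}
A rule is specified by the control state, the two or three letters involved, and the choices made. So there are finitely many rules. Each replaces given words $\word^0,\word^1,\word^2$ at the tops of the pegs by words $\bar\word^0,\bar\word^1,\bar\word^2$. Some of these words may be empty.

A split detaches the first letter of a block as a block of its own, and a merge joins a one-letter block to the next block. The pointers are updated so that the order of scanning is unchanged. Hence \emph{every rule preserves all ranks, in every configuration to which it applies}. If $\sigma$ is disk $j$, then $\sigma'$ is disk $j+1$, and
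\begin{equation}\label{H}
\begin{gathered}
j=0\text{ if and only if the phase is }0;\\
\text{disks }0,\dots,j-1\text{ lie on the idle peg, and disk }j+1\text{ does not.}
\end{gathered}
\end{equation}
Conversely, by the description of blocks, every move satisfying \eqref{H} is performed by a rule. If $\sigma$ has rank $\infty$, then so has $\sigma'$, the phase is $1$, and all disks lie on the home peg. A payout lowers $h$ by $1$, and every other rule preserves $h$.

\paragraph{Waiting times.}
A \emph{$k$-position} records the phase and the pegs of disks $0,\dots,k$. A \emph{$k$-play} is a sequence of $k$-positions with alternating phases in which every step is of one of two kinds:
\begin{itemize}
\item a move of a disk $j<k$ satisfying \eqref{H};
\item a \emph{pass}, which changes only the phase, and is allowed only in phase $1$ with disks $0,\dots,k$ all on one peg.
\end{itemize}
Any rule that does not move disk $k$ induces such a step.

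\begin{lem}\label{l:wait}
The sum of $\nu^{d_k}$ over the positions of any $k$-play is at most $4\rho^k$.
\end{lem}

\begin{proof}
For $0\le j\le k$, call a segment of a $k$-play \emph{$j$-quiet} if it has no pass and only disks smaller than $j$ move in it. We claim that disk $j-1$ moves at most once in a $j$-quiet segment. For $j=1$ this follows from the alternation of phases.

Let $j\ge2$, and suppose that disk $j-1$ rests on $\pB$ between two successive moves. The part between these moves contains a move, by alternation. It begins with disks $0,\dots,j-2$ on a peg $\pC\ne\pB$ and ends with them on a peg $\pC'\ne\pB$. By induction, the largest disk that moves in it moves exactly once, so $\pC\ne\pC'$. Therefore disk $j-2$ moves exactly once, from $\pC$ to $\pC'$, with disk $j-1$ on the idle peg. This contradicts \eqref{H} and proves the claim.

Let $s_j$ be the supremum, over $j$-quiet segments and pegs $\pA$, of the sum over positions of
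\[
\nu^{\#\{i<j:\ \text{disk $i$ lies on }\pA\}} .
\]
Then $s_0=1$ and $s_1\le\nu+1$. Let $j\ge2$. If disk $j-1$ does not move, the sum is at most $\nu s_{j-1}$. If it never lies on $\pA$, the sum is at most $2s_{j-1}\le\nu s_{j-1}$.

Otherwise disk $j-1$ moves between $\pA$ and a peg $\pB$, with disk $j-2$ on the idle peg $\pC$. The part with disk $j-1$ on $\pA$ contributes at most $\nu s_{j-1}$. In the other part, disk $j-2$ moves at most once and, by \eqref{H}, only between $\pC$ and $\pB$. This part consists of at most two $(j-2)$-quiet segments with neither disk on $\pA$, and contributes at most $2s_{j-2}$. Hence $s_j\le\nu s_{j-1}+2s_{j-2}$, and \eqref{id} gives $s_j\le2\rho^j$.

Finally, a $k$-play has at most one pass. Between two successive passes some disk would move. The largest such disk would move exactly once, although it starts and ends on the peg of disk $k$. So the play consists of at most two $k$-quiet segments.
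\end{proof}

\paragraph{Encoding.}
We represent stacks by points of a Cantor set, as in Moore's generalized shifts \cite{Mo}. In $\Cx^m$ let
\[
Q=\{|Y|_\infty\le\tfrac1{2\lambda}\},\qquad Q_0=\{|Y|_\infty\le\tfrac1{2\lambda}-\tfrac32\}.
\]
By \eqref{pack}, we can assign to the letters $a$ distinct points $c_a$ with even integer real coordinates and $|c_a|_\infty\le\frac1{2\lambda}-2$. Put $S_a(Y)=c_a+\lambda Y$. For a word $\word=a_1\dots a_d$, listed from the top, put $S_\word=S_{a_1}\circ\dots\circ S_{a_d}$. The sets $S_a(Q)$ are disjoint cubes of radius $1/2$ in $Q_0$. Hence the sets $S_\word(Q)$ are disjoint for distinct words of equal length. An infinite stack $a_1a_2\dots$ has the code $\lim_d S_{a_1\dots a_d}(0)\in Q_0$.

The machine acts on $\Cx\times(\Cx^m)^3$, so $l=3m+1$. The first coordinate holds the control state, coded by distinct even integers. Suppose that rule $\alpha$ changes this code from $o$ to $\bar o$ and replaces $\word^i$ by $\bar\word^i$. Set
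\[
D_\alpha=\{|X^c-o|_\infty\le\tfrac12\}\times\prod_iS_{\word^i}(Q),\qquad
D^0_\alpha=\{o\}\times\prod_iS_{\word^i}(Q_0),
\]
\[
T_\alpha\bigl(X^c,(X^i)_i\bigr)=\bigl(X^c-o+\bar o,\ (S_{\bar\word^i}S_{\word^i}^{-1}X^i)_i\bigr).
\]

\begin{lem}\label{l:finite}
This machine has property (a) of Definition~\ref{d:machine}.
\end{lem}

\begin{proof}
Since $\ell_1\subset\ell_p$, we may assume $p>1$. After dropping an initial segment, $|e_t|_\infty<1$ for all $t$. Then each rule starts from the control state left by the preceding rule.

\emph{Step 1: a misreading requires damage.} Regard each stack as a column of cells. The rule $\alpha_t$ removes the cells of $\word^i$ and creates new cells for $\bar\word^i$. A cell has a \emph{written} letter, given by the rule that creates it. If it is ever removed, it also has a \emph{read} letter, required by the rule that removes it. For cells present initially, define the written letter to be the read letter, or any letter if the cell is never removed.

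Call a cell \emph{bad} if it has a read letter different from its written one. The \emph{damage} of a cell is the sum of $\lambda^{-d}|e_t|_\infty$ over the errors added so far in its life, where $d$ is the number of cells above it when $e_t$ is added.

We claim that a bad cell has damage at least $1$ by the time of its removal. Consider a cell created with letter $a$ whose damage stays below $1$. Throughout its life, the coordinate of its peg has the form
\begin{equation}\label{form}
S_\word\bigl(S_a(Y)+E\bigr),
\end{equation}
where $Y\in Q$, the length of $\word$ is the number $d$ of cells above it, and $|E|_\infty$ is at most the damage. This holds at creation, with $E=0$. An error $e$ adds $\lambda^{-d}$ times the relevant component of $e$ to $E$. Since $S_a(Y)+E\in Q$, a rule that reads at most $d$ letters from this peg reads a prefix of $\word$, and so preserves the form. At removal, the read letter $a'$ therefore satisfies $S_a(Y)+E\in S_{a'}(Q)$. This gives $|c_a-c_{a'}|_\infty<2$, so $a'=a$, which proves the claim.

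\emph{Step 2: a storage function.} Fill the cells with their written letters. After each error, \emph{repair} all bad cells whose damage has reached $1$: replace their contents by their read letters, and no longer count them as bad. By Step 1, each rule $\alpha_t$ then applies to the current configuration. Ranks, depths and $h$ now refer to this configuration.

Let $b_k$ be $\frac18\rho^{-k}$ times the supremum of $\sum\nu^{d_k}$ over all $k$-plays starting at the current $k$-position, with the starting position omitted from the sum. By Lemma~\ref{l:wait},
\begin{equation}\label{res}
b_k+\tfrac18\rho^{-k}\nu^{d_k}\le\tfrac12 .
\end{equation}
If a rule does not move disk $k$, the left side of \eqref{res} after the rule is at most the value of $b_k$ before it. This follows by prefixing the induced step to a play.

Let $\Delta_k$ be the damage of the cell holding disk $k$. Define
\[
\Phi=\sum_{k:\ \text{the cell of disk $k$ is bad}}\mu_k\,\psi(\Delta_k+b_k),\qquad
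\psi(s)=\min\{1,(2s-1)_+\},
\]
and $V=h+3N\Phi$. Then $0\le V\le C$.

\emph{Step 3: repairs do not increase $V$.} If all repaired cells have rank $\infty$, nothing in $V$ changes. Otherwise let $j$ be their least rank. Disks $0,\dots,j$ stay in the same cells, so the terms of $h$ and $\Phi$ with $k<j$ do not change. The $j$-th term of $\Phi$ drops from $\mu_j$ to $0$. However the higher ranks are rearranged, \eqref{tail} shows that $\Phi$ drops by at least $\mu_j/2$ and that $h$ rises by at most $\frac32N\mu_j$.

\emph{Step 4: the effect of a rule and its error $e$.} Let $d_k$ be the depths after the rule, and put
\[
\iota_k=\lambda^{-d_k}|e|_\infty-\tfrac18\rho^{-k}\nu^{d_k}.
\]
If disk $k$ is not involved in the rule, it keeps its cell, and $\Delta_k+b_k$ rises by at most $\iota_k$. If it is involved, it gets a new cell, and \eqref{res} gives $\Delta_k+b_k\le\frac12+\iota_k$ after the error. In both cases its term in $\Phi$ rises by at most $2\mu_k(\iota_k)_+$.

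Put $\eta_k=N^{-k}\lambda^{-d_k}$. By \eqref{id}, $\eta_k^q=N^{-k}\rho^{-k}\nu^{d_k}$. So $\Phi$ rises by at most
\begin{equation}\label{rise}
2\sum_k(1+\kappa k)\bigl(\eta_k|e|_\infty-\tfrac18\eta_k^q\bigr)_+ .
\end{equation}
Let $\gamma=(p-1)/(p_*-1)\in(0,1]$, and note that $\gamma<1$ if $\kappa=1$. Since $\eta_k\le(N\lambda)^{-k}$, we have $(1+\kappa k)\eta_k\le C\eta_k^\gamma$. Only indices with $\eta_k<(8|e|_\infty)^{p_*-1}$ contribute to \eqref{rise}. From one disk to the next on the same peg, $\eta_k$ is divided by at least $N\lambda>1$. Summing three geometric series, we bound \eqref{rise} by
\[
C|e|_\infty^{\,1+\gamma(p_*-1)}=C|e|_\infty^{\,p}.
\]
Each payout lowers $h$ by $1$, and $V$ is bounded. Hence the number of payouts is at most $C+C\sum_t|e_t|_\infty^p$.
\end{proof}

\begin{lem}\label{l:infinite}
This machine has property (b) of Definition~\ref{d:machine}.
\end{lem}

\begin{proof}
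Start in phase $0$ with all disks on one peg and all purses empty. Follow the classical solution of the puzzle: to transfer the $j$ smallest disks from $\pA$ to $\pB$, transfer $j-1$ disks to $\pC$, move disk $j-1$ to $\pB$, and transfer $j-1$ disks to $\pB$. With destinations alternating in $j$, each transfer from the initial peg is the beginning of the next. This defines an infinite sequence of moves. Disk $0$ moves at every other step, and every disk moves off or onto the next one. So \eqref{H} holds, and the machine can follow the sequence.

Let $\bar s_j$ be the sum, over the positions of a transfer of $j$ disks, of $\nu$ raised to the number of these disks on the destination. By time reversal, the source gives the same sum. Therefore $\bar s_0=1$, $\bar s_1=\nu+1$ and $\bar s_j=\nu\bar s_{j-1}+2\bar s_{j-2}$, whence $\bar s_j\ge\rho^j$.

Fix $k\ge2$. Every transfer of $k+1$ disks ends with a transfer of disks $0,\dots,k-2$ onto the peg of disk $k$. Call this last part a \emph{window}. Windows occur arbitrarily late, and no rule within a window involves disk $k$. The sum $\mathcal Z=\sum\nu^{d_k}$ over the positions of a window is at least $\rho^{k-1}$.

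To change the letter of disk $k$ from $a$ to $a'$, add to the coordinate of its peg the error
\[
e=\mathcal Z^{-1}(\lambda\nu)^{d_k}(c_{a'}-c_a)
\]
on arrival at each position of a window. In \eqref{form}, the point $S_a(Y)+E$ then travels along a segment to $S_{a'}(Y)$. It stays in the convex set $Q_0$, so the state stays in the sets $D^0_\alpha$. Since $(\lambda\nu)^{p_*}=\nu$, the errors of the window satisfy
\[
\sum|e|_\infty^{p_*}\le C\mathcal Z^{1-p_*}\le CN^{-k},
\qquad\text{hence}\qquad
\sum|e|_\infty^{p}\le(CN^{-k})^{p/p_*}\quad(p\ge p_*).
\]

We use this to insert coins one at a time. After each insertion, repeat the following operation without errors, waiting for a suitable move each time. If the purse of disk $0$ is not empty, remove a coin by a payout or a discard. Otherwise take the smallest disk with an entry equal to $N$, if there is one, and exchange that entry. These operations are allowed, and each lowers the total number of coins. So they end with all entries below $N$, and the next coin can be inserted.

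For $k=2,3,\dots$ in turn, insert coins in disk $k$ as follows.
\begin{itemize}
\item If $\kappa=0$, insert $N^k$ coins of the first kind. Their value is $1$, and the total cost $\sum_kN^k(CN^{-k})^{p/p_*}$ is finite for every $p>p_*$.
\item If $\kappa=1$, insert $\lceil N^k/k^2\rceil$ coins of the second kind. Their value is at least $1/k$, and $\sum_t|e_t|_\infty^{p_*}\le C\sum_k k^{-2}<\infty$.
\end{itemize}
In both cases the total value inserted is infinite. Since $h$ is bounded and only payouts lower it, there are infinitely many payouts.
\end{proof}

\subsection{Embedding (design of the rational field)}\label{s:embed}

Fix an affine machine on $\Cx^l$ that realizes $I$. For each rule choose a solid triangle in $\Cx$ with a vertex at $0$, so that the triangles meet only at $0$. Let $\gamma_\alpha:[0,1]\to\Cx$ run once counterclockwise around the boundary of the triangle of $\alpha$, starting at $0$. Let $z_\alpha$ be an interior point of this triangle, and let $\Gamma$ be the union of the boundaries.

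The next lemma is an elementary case of the classical inverse monodromy problem.

\begin{lem}\label{l:mono}
There are a rational diagonal matrix $A(z)$ and a rational vector $B(z)$, with finite poles only at the $z_\alpha$, such that for every $\alpha$ the continuation of solutions of
\begin{equation}\label{ode}
\frac{dX}{dz}=A(z)X+B(z)
\end{equation}
along $\gamma_\alpha$ is the map $T_\alpha$.
\end{lem}

\begin{proof}
Take $A(z)=\sum_\alpha(\log\Lambda_\alpha)/(2\pi i(z-z_\alpha))$. Let $Y_\alpha$ be the fundamental matrix of the homogeneous equation along $\gamma_\alpha$, starting from the identity. Continuation along $\gamma_\alpha$ is
\[
X\mapsto\Lambda_\alpha\Bigl(X+\int_{\gamma_\alpha}Y_\alpha^{-1}B\,dz\Bigr).
\]
The linear map sending $B\in C(\Gamma,\Cx^l)$ to the collection of these integrals is continuous. It is onto, as functions supported on short disjoint arcs show.

We use two classical theorems \cite{Gam}. By the Hartogs--Rosenthal theorem, rational functions with poles off a compact set of zero area are dense in the continuous functions on that set. By Runge's theorem, the poles can be confined to one chosen point in each component of the complement in the Riemann sphere. Hence rational $B$ with poles at the $z_\alpha$ and $\infty$ form a dense subspace of $C(\Gamma,\Cx^l)$. Its image is a dense subspace of a finite-dimensional space, and so is the whole space. Thus all translation parts can be prescribed exactly.
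\end{proof}

\begin{lem}\label{l:rational}
On $\R^{2l+3}$ there are a rational vector field $g$, a polynomial $J$, a bounded open set $U$ and an open set $O$ such that $Jg$ is polynomial, $J>0$ on $\overline U$, and the equation $\dot v=g(v)+\eps$ has the following properties:

1) a solution that stays in $U$ and has $\eps\in L_p$, $p\in I$, has no $\omega$-limit point in $O$;

2) some smooth solution $\bar v$ stays in a compact set $K\subset U$ and has an $\omega$-limit point in $O$, while its mismatch tends to zero and lies in $L_p$ for all $p\notin I$.
\end{lem}

\begin{proof}
\emph{Step 1: generating sequences of rules.} For $w=(\zeta,y_2)\in\Cx\times\R$ and real functions $W_1,W_2$ consider
\begin{equation}\label{gen}
\dot\zeta=(W_1(w)+2\pi i)\zeta,\qquad \dot y_2=W_2(w).
\end{equation}
Writing $\zeta=e^{y_1+2\pi i\tau}$, we get the periodic planar system $\dot\tau=1$, $\dot y=W$. Let $P$ be its period map.

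First choose $W$ smooth so that $P$ is a Smale horseshoe \cite{Sm} with one branch for each rule. That is, $[-1,1]^2$ contains disjoint closed vertical strips $H_\alpha$ of full height such that $P(H_\alpha)\subset\{|y_2|<1\}$, one vertical edge of $H_\alpha$ is mapped into $\{y_1<-1\}$, and the other into $\{y_1>1\}$. These conditions persist under changes of $W$ that are uniformly small on a large compact set. By the Weierstrass theorem we may take $W$ polynomial.

A path in $\{|y_2|\le1\}$ joining the lines $y_1=\pm1$ has a subpath in $H_\alpha$ joining its vertical edges. The image of this subpath again contains such a path. By nested compact intervals, every sequence of rules $(\alpha_t)$ is followed by some orbit $y^{t+1}=P(y^t)$ with $y^t\in H_{\alpha_t}$.

\emph{Step 2: executing the rules.} Choose disjoint compact neighbourhoods $H'_\alpha$ of the $H_\alpha$ on which $P$ is defined. The tubes that they sweep out for $0\le\tau\le1$ meet only where $\tau$ is an integer. So the function equal to $\gamma_\alpha(\tau)$ on the tube of $\alpha$ is continuous on the union of the tubes. Fix $r>0$ smaller than the distance from $\Gamma$ to all the $z_\alpha$. Approximate this function, with error less than $r$, by a complex-valued polynomial $Z$ in the real coordinates of $w$.

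Let $g$ be the field on the space of $v=(w,X)\in\R^3\times\Cx^l$ given by \eqref{gen} and
\[
\dot X=\bigl(A(Z(w))X+B(Z(w))\bigr)\,\frac{\partial Z}{\partial w}\dot w .
\]
Let $\Pi$ be the least common denominator of $A$ and $B$, and let $J=\Pi(Z)\overline{\Pi(Z)}$. Then $Jg$ is a real polynomial field, and $J>0$ over the tubes.

Let $\Sigma$ be the section on which $\zeta$ is real and positive. On its open part where $Z$ is within $r$ of $0$, use coordinates $(y,\hat X)$, where $\hat X$ is the continuation of $X$ by \eqref{ode} along the segment from $Z(w)$ to $0$. Along an orbit in the tube of $\alpha$, the path $Z(w)$, closed by two such segments, is homotopic to $\gamma_\alpha$ in the plane punctured at the poles. The straight-line homotopy shows this. By Lemma~\ref{l:mono}, the time-one map of $g$ is \emph{exactly}
\begin{equation}\label{ret}
(y,\hat X)\mapsto(P(y),T_\alpha\hat X),\qquad y\in H'_\alpha .
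\end{equation}
In these coordinates put $U_\alpha=\operatorname{int}H'_\alpha\times\operatorname{int}D_\alpha\subset\Sigma$.

\emph{Step 3: property 2).} Take the pseudo-orbit of Definition~\ref{d:machine}(b) and an orbit $y^t$ following its rules. By \eqref{ret}, the points $v_t\in\Sigma$ with coordinates $(y^t,X_t)$ have defects of size at most $C|e_t|_\infty$, in the $X$-component only. After dropping finitely many points, (F3) gives a smooth solution $\bar v$ through them with the required mismatch. Its $w$-component solves \eqref{gen}.

The closure $K$ of the range of $\bar v$ is compact and lies over the tubes. It meets $\Sigma$ only in the closure of $\{v_t\}$, which lies in $\bigcup_\alpha H_\alpha\times D^0_\alpha$. Choose a bounded open neighbourhood $U$ of $K$ so small that $\zeta\ne0$ and $J>0$ on $\overline U$, and $\overline U\cap\Sigma\subset\bigcup_\alpha U_\alpha$.

Some payout $\alpha^*$ is used infinitely often, so $\bar v$ has an $\omega$-limit point in $U_{\alpha^*}$. Let $O$ be the union of the orbits of $g$ in $\{J>0\}$ through $U_{\alpha^*}$. It is open because $g$ is transverse to $\Sigma$.

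\emph{Step 4: property 1).} Let $v$ be as in 1). Then $\dot\tau=1+O(\|\eps\|)$. For large integers $j$, let $t_j$ be the first time at which $\tau=j$, and put $\epsilon_j=\int_{t_j}^{t_j+2}\|\eps\|$. We have $t_{j+1}-t_j=1+O(\epsilon_j)$, and H\"older's inequality gives $(\epsilon_j)\in\ell_p$.

Each $v(t_j)$ lies in a unique $U_{\alpha_j}$. By (F1) and \eqref{ret}, the coordinates $\hat X(t_j)$ form a pseudo-orbit with errors $O(\epsilon_j)$. By Definition~\ref{d:machine}(a), $\alpha_j=\alpha^*$ only finitely often.

Suppose that $v(s_i)\to v^*\in U_{\alpha^*}$ with $s_i\to\infty$. Then $\tau(s_i)-j_i\to0$ for some integers $j_i$. Hence $t_{j_i}-s_i\to0$ and $v(t_{j_i})\to v^*$, a contradiction. So the $\omega$-limit set of $v$ misses $U_{\alpha^*}$, and by (F2) it misses $O$.
\end{proof}

\subsection{Embedding (proofs of the theorems and corollaries)}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
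Subsection~\ref{s:machine} provides a machine that realizes $I$, with $l\le3\lfloor p_*\rfloor+4$. Apply Lemma~\ref{l:rational}. We add two scalar states. The first makes the field dissipative without disturbing \eqref{ret}. The second decays to zero if the trajectory keeps leaving $U$.

Choose $R>0$ with $R^2>4+\max_{\overline U}\|v\|^2$. Put $\xi=(v,s)$ and $x=(v,s,\ell)$, and define $f_0$ by
\begin{equation}\label{final}
\begin{aligned}
\dot v&=s\,J(v)g(v)+(R^2-\|\xi\|^2)\,v,\\
\dot s&=-J(v)\,v^Tg(v)+(R^2-\|\xi\|^2)\,s,\\
\dot\ell&=-\ell\,\bigl((\ell-2)(\ell-4)+\chi(\xi)^2\bigr),
\end{aligned}
\end{equation}
where the polynomial $\chi$ is chosen below. The dimension is $n=2l+5\le6\lfloor p_*\rfloor+13$. Assumption~\ref{a:diss} holds because
\[
x^Tf_0(x)\le(R^2-\|\xi\|^2)\|\xi\|^2-\ell^2(\ell-2)(\ell-4).
\]
The equations for $\|\xi\|$ and $\ell$ also show that, under a fading mismatch, eventually $\|\xi\|\le R+1$ and $|\ell|\le5$.

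Let
\[
\tilde K=\{(v,\sqrt{R^2-\|v\|^2}):v\in K\},\qquad \tilde U=\{\xi: v\in U,\ s>1\}.
\]
Choose $\delta>0$ so that the $2\delta$-neighbourhood of $\tilde K$ lies in $\tilde U$. Let $M$ bound the norm of the $\xi$-component of $f_0$ on $\|\xi\|\le R+1$; it does not depend on $\chi$ or $\ell$. Put $T=\delta/(2M)$. By the Weierstrass theorem, choose $\chi$ so that
\[
\chi^2\le1\ \text{ on }\tilde K,\qquad
\chi^2\ge1+3/T\ \text{ where }\|\xi\|\le R+1\text{ and }\operatorname{dist}(\xi,\tilde K)\ge\delta .
\]
Let $\mathcal O=\{x:v\in O,\ \ell>2\}$. We claim that no solution with $\eps\in L_p$, $p\in I$, has an $\omega$-limit point in $\mathcal O$. There are two cases.

\emph{Case 1: $\xi(t)\notin\tilde U$ at arbitrarily late times.} For a sufficiently late such $t$, the point $\xi$ stays at distance at least $\delta$ from $\tilde K$ during $[t,t+T]$. Since $(\ell-2)(\ell-4)\ge-1$,
\[
|\ell(t+T)|\le5e^{-3}+\int_t^{t+T}\|\eps\|<\tfrac12 .
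\]
For $|\ell|\le1$ we have $\frac d{dt}|\ell|\le-3|\ell|+\|\eps\|$. As $\eps$ is fading and $t$ can be taken large, $\ell\to0$.

\emph{Case 2: eventually $\xi(t)\in\tilde U$.} Then $\|\xi\|>1$ and
\[
\tfrac d{dt}(\|\xi\|-R)=-\|\xi\|(\|\xi\|+R)(\|\xi\|-R)+O(\|\eps\|).
\]
By Young's convolution inequality, $\|\xi\|-R\in L_p$. Hence $\dot v-sJg(v)\in L_p$. The factor $sJ$ is bounded above and away from zero. In the new time $\int sJ\,dt$, the component $v$ therefore satisfies the hypotheses of Lemma~\ref{l:rational}, 1), and has no $\omega$-limit point in $O$. The claim follows.

Let $\Omega^*$ be the closure of the union of the $\omega$-limit sets of all solutions with $\eps\in\bigcup_{p\in I}L_p$. It is nonempty and compact, and it is invariant by (F2). Statement 1) holds by construction. Since $\mathcal O$ is open, the claim gives $\Omega^*\cap\mathcal O=\emptyset$.

For statement 2), take $\bar v(t')$ from Lemma~\ref{l:rational}, with mismatch $\bar\eps$. Put $s=\sqrt{R^2-\|\bar v\|^2}$ and change time by $dt'=sJ\,dt$. This solves the first two equations of \eqref{final} with mismatches $sJ\bar\eps$ and $-J\bar v^T\bar\eps$. They are smooth, tend to zero and lie in $L_p$ for all $p\notin I$. Solve the third equation without mismatch, from $\ell(0)=3$. Since $\chi^2\le1$ on $\tilde K$, the solution stays in $[3,4]$. So $x$ has an $\omega$-limit point in $\mathcal O$.
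\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Suppose that a solution with fading mismatch does not converge to $\Omega^*$. By (F1) and the invariance of $\Omega^*$, the samples $x(j)$ have a limit point $x^*\notin\Omega^*$. Their defects tend to zero.

If $\eps\in L_p$, the defects lie in $\ell_p\subset\ell_{p'}$ for every $p'\ge p$. By (F3), no such $p'$ is tolerated. This proves 1).

For 2) we use the counting argument given for strong chains in \cite[Theorem 6.3]{Wi}. For each small $\delta>0$, late samples give a finite chain of positive length from $x^*$ to itself, in a fixed ball, with defects at most $\delta$. Cover the ball by $O(\delta^{-n})$ disjoint cubes of diameter $\delta$. Join one cube to another by an arrow whenever a step of the chain does so. A shortest closed walk through the cube of $x^*$ has $O(\delta^{-n})$ steps.

Choose one point in each cube, with $x^*$ in its own. The walk becomes a chain from $x^*$ to itself with defects $O(\delta)$, and the sum of their $p$-th powers is $O(\delta^{p-n})$. If $p>n$, concatenate these chains for $\delta=2^{-i}$ and apply (F3). The resulting solution has an $L_p$ mismatch and visits $x^*$ at arbitrarily late times. So no $p>n$ is tolerated.
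\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:adapt}]
Along \eqref{law}, $\frac d{dt}\frac12\|\theta-\hat\theta\|^2=-\|\eps\|^p$. Hence $\eps\in L_p$, which settles the case $p\in I$. If $p\notin I$, take $\eps$ from Theorem~\ref{t:main}, 2), let $d=1$, and put
\[
\theta-\hat\theta(t)=\Bigl(1+2\int_t^\infty\|\eps\|^p\Bigr)^{1/2},\qquad
\phi(t)=\frac{\eps(t)}{\theta-\hat\theta(t)} .
\]
This regressor is smooth and bounded, and \eqref{law} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fathi}]
Take $I=[1,2]$, for which the construction gives $n=25$. Carry $f_0$ to the unit sphere in the space of $(u,u_0)\in\R^{25}\times\R$ by the stereographic projection $x=u/(1-u_0)$. This gives
\[
\dot u=(1-u_0)f_0-(u^Tf_0)u,\qquad \dot u_0=(1-u_0)\,u^Tf_0 .
\]
Multiplying by a high power of $1-u_0$ yields a polynomial field $f$ tangent to the sphere. On any ball of $\R^{25}$, the time change and the change of metric have factors bounded above and away from zero.

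Let $x^*\notin\Omega^*$ be an $\omega$-limit point of the solution in Theorem~\ref{t:main}, 2). After the time change, that solution is still bounded and its mismatch still tends to zero. Hence $x^*$ is chain recurrent for $f$ \cite{BH}.

On a large spherical shell in $\R^{25}$, the radial component of $f$ is at most $-c<0$. There $\|\dot x-f\|^2\ge4c\,\frac d{dt}\|x\|$, so crossing the shell outwards costs a fixed positive action. Loops through $x^*$ of small action therefore stay in a fixed ball. If $x^*$ belonged to the Aubry set, we could concatenate such loops with durations at least $1$ and summable actions. Undoing the time change would give a solution of \eqref{sys} with $\eps\in L_2$ that visits $x^*$ at arbitrarily late times. This contradicts Theorem~\ref{t:main}, 1).
\end{proof}

\section{Conclusion}

Once stability of the target is given up, the integrability exponent of the mismatch can decide whether regulation succeeds. For dissipative polynomial dynamics of unrestricted dimension, monotonicity in $p$ is the only constraint on the tolerated exponents. The least dimension with a given critical exponent $p_*$ lies between $p_*$ and $6\lfloor p_*\rfloor+13$.

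The exact least dimension remains open, and the proof gives no bound on the degree. The coefficients are real numbers chosen to produce an exact monodromy, and we make no claim about what happens when they are perturbed. Finally, Corollary~\ref{c:adapt} treats regressors that are signals of time. Whether the same thresholds appear for autonomous closed loops with polynomial regressors $\phi(x)$ is a further question.

\end{document}
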